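# Sharp Minimax Bounds for High-Dimensional Semi-Supervised Learning with Sparse Interactions and Nearly Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the $s$-sparse coefficient vector of a misspecified linear model from $n$ labeled and $N$ unlabeled observations, when the conditional mean is a pairwise interaction model with $\bar s$ terms. The known minimax lower bound does not involve $\bar s$, and the matching upper bound assumes an accurate estimate of the conditional mean. We determine the missing dependence. For noise variance $\sigma^2$ and misspecification level $\Phi^2$, the minimax $\ell_q$ error in probability, $1\le q<\infty$, is $s^{1/q}\{2V\log(p/s)\}^{1/2}$, where

$$V=\frac{\tau^2}{n}+\frac{\sigma^2+\Phi^2-\tau^2}{n+N},\qquad \tau^2=\min\{\sigma^2+\Phi^2,\ \sigma^2e^{2\alpha}\},\qquad \alpha=\frac{\bar s\log(p^2/\bar s)}{n-\bar s}.$$

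Our two bounds agree up to factors $1+o(1)$ in front of the error and in front of $\alpha$. They assume sub-exponential noise, isotropic covariates in a shrinking neighborhood of the Gaussian law, $4n\le p\le\exp(n^{1/5})$, $s\log p=o(n)$, and $s<\bar s\le\kappa n$ with $\kappa<1$. The estimator attaining the bound uses the model parameters and takes exponential time.

**Key Words:** Fisher information; high dimensionality; interaction model; minimax lower bound; model misspecification; semi-supervised learning.

## 1 Introduction

When outcomes are expensive and covariates are cheap, one wants to know how much unlabeled data are worth. Suppose that we observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$ and $N$ further copies of $X$, with

$$Y=f(X)+\epsilon .$$

The error $\epsilon$ is independent of $X$ and has variance $\sigma^2$, and all variables are centered. The target is the coefficient of the best linear approximation, $\theta^*=\arg\min_\theta E\{f(X)-X^T\theta\}^2$. It has at most $s$ nonzero entries, and $E\{f(X)-X^T\theta^*\}^2\le\Phi^2$.

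Deng, Ning, Zhao and Zhang (2024) proved that the minimax $\ell_q$ error is at least a constant times

$$s^{1/q}\Big\{\Big(\frac{\sigma^2}{n}+\frac{\Phi^2}{n+N}\Big)\log(p/s)\Big\}^{1/2}.\tag{1}$$

Their bound holds when $f$ is restricted to pairwise interaction models with $\bar s\ge s$ terms, and it is the same for every $\bar s$. For $q=1,2$ they attain it up to logarithmic factors, provided that $f$ can be estimated accurately. This leaves open how many interactions can be tolerated, and what unlabeled data are worth when there are more. We answer both questions for nearly Gaussian isotropic covariates, under Assumption 2.1 below.

Our first contribution is a stronger lower bound. A part $\tau^2-\sigma^2$ of the misspecification acts as additional noise, and no amount of unlabeled data removes it. This part grows exponentially in $\alpha$ until it exhausts $\Phi^2$. The new bound can exceed (1) by a power of $n$, and it also applies to the larger class of Deng et al.

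Our second contribution is a matching upper bound. The leading constant is exact when $\alpha$ is bounded, which includes the setting $\bar s\log p=o(n)$ of the earlier work. It is also exact beyond the point at which unlabeled data become useless. In the remaining range we determine the exponent $2\alpha$ up to a factor $1+o(1)$.

### 1.1 Related work

Efficiency gains from unlabeled data in low dimensions were studied by Zhang, Brown and Cai (2019), Chakrabortty and Cai (2018) and Azriel et al. (2022). Deng et al. (2024) is the closest work. We use their model, their modified score, and their idea of perturbing the covariate law along the nonlinear part of $f$. Ying et al. (2026) treat inference on linear functionals of $\theta^*$ and show how to avoid losing efficiency when $f$ is estimated poorly. These papers do not determine the minimax error when $f$ is only partly learnable. That a complex nuisance function can put an efficiency bound out of reach was emphasized by Robins and Ritov (1997).

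For a correctly specified sparse model, the constant in $2s\log(p/s)$ goes back to Donoho and Johnstone (1994). It was obtained for Gaussian designs by Su and Candès (2016) and Guo et al. (2024). Verzelen (2012) found exponential growth of the risk of sparse linear regression in ultra-high dimensions, with unspecified constants in the exponent. Ye and Yang (2019) give rates for estimating an interaction model itself. Reeves, Xu and Zadik (2019) proved an all-or-nothing transition for binary signals in linear regression, and we borrow the area argument that they describe. In our problem the sparse signal is a nuisance, its features are dependent, and the target must be resolved on a much finer scale than the nuisance.

The proofs also use sample compression (Littlestone and Warmuth, 1986), the exponential mechanism (McSherry and Talwar, 2007), and decoding by information densities (Lapidoth, 1996; Scarlett and Cevher, 2017). The random tuning level in Section S.4 is in the spirit of Impagliazzo et al. (2022).

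### 1.2 Organization of the paper

Section 2 states the lower bound. Section 3 presents the estimator, its upper bound, and the consequences of the two results. The Supplement contains all proofs and a short discussion.

### 1.3 Notations

Let $\gamma=N(0,I_p)$, and let $\phi_v$ be the $N(0,v)$ density. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\gamma)$. Vector norms carry a subscript.

The *features* are the orthonormal functions $x_j$, $x_jx_k$ $(j<k)$ and $(x_j^2-1)/\sqrt2$. There are at most $p^2$ of them. A *quadratic* is a polynomial of degree at most two, and it is *centered* if it lies in the span of the features. For a centered $h$, we write $h_S$ for its projection on a set $S$ of features. We also write $h=\beta_h^Tx+g_h$, where $g_h$ collects the features of degree two.

Constants $c,C$ may change from line to line. "With high probability" means with probability tending to one.

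## 2 Minimax Lower Bound for Semi-Supervised Estimation

Let $\mathcal P$ be the class of laws of $(X,Y)$ with the following properties.

- $EX=0$, $EXX^T=I_p$ and $|dP_X/d\gamma-1|\le\delta$.
- $f(x)=\sum_ja_jx_j+\sum_{j\le k}a_{jk}x_jx_k$ has at most $\bar s$ nonzero coefficients, and $Ef(X)=0$.
- $\|\theta^*\|_0\le s$ and $E\{f(X)-X^T\theta^*\}^2\le\Phi^2$.
- $\epsilon$ is independent of $X$, $E\epsilon=0$, $E\epsilon^2=\sigma^2$, and $Ee^{|\epsilon|/(C_0\sigma)}\le2$ for a fixed $C_0\ge2$.

This is a subclass of the class $\mathcal P^{\rm pairwise}_{\Phi,\sigma}$ of Deng et al. Put

$$\ell=\log(p/s),\qquad L=\log(p^2/\bar s),\qquad \alpha=\frac{\bar sL}{n-\bar s},\qquad\Omega=\sigma^2+\Phi^2,$$

$$\tau^2(a)=\min\{\Omega,\sigma^2e^{2a}\},\qquad V(a)=\frac{\tau^2(a)}n+\frac{\Omega-\tau^2(a)}{n+N}.$$

**Assumption 2.1.** As $n\to\infty$:

- (A1) $4n\le p\le\exp(n^{1/5})$.
- (A2) $s\log p=o(n)$ and $1\le s<\bar s\le\kappa n$ for a fixed $\kappa<1$.
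- (A3) $\delta\to0$ and $s\log p/(n+N)=o(\delta^2)$.
- (A4) $\alpha$ converges in $[0,\infty]$.

The sequences $N\ge0$, $\Phi\ge0$ and $\sigma>0$ are otherwise arbitrary. Condition (A3) makes the analysis local around the Gaussian design while leaving something to learn from unlabeled data. If $\delta\to0$ and $s\log p=o(n\delta^2)$, it holds for all $N$ at once. Condition (A4) can always be arranged along subsequences.

**Theorem 2.2.** Under Assumption 2.1, for every fixed $1\le q<\infty$ and $0<\eta<1$,

$$\inf_{\hat\theta}\sup_{P\in\mathcal P}P\Big[\|\hat\theta-\theta^*\|_q\ge(1-\eta)s^{1/q}\{2\ell\,V((1-\eta)\alpha)\}^{1/2}\Big]\to1 .$$

The infimum is over all estimators, possibly randomized, that use both samples.

**Remark 2.3.** The bound (1) corresponds to $V(0)$, and

$$V(a)=V(0)+\frac{N}{n(n+N)}\min\{\Phi^2,\ \sigma^2(e^{2a}-1)\}.$$

The second term does not vanish as $N\to\infty$. Taking $\rho=0$ in the proof shows that the bound with $V=\tau^2/n$ holds even if $P_X=\gamma$ is known.

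**Remark 2.4.** Informally, a label carries $\log(\tau/\sigma)$ nats about a signal of variance $\tau^2-\sigma^2$. Fitting the coefficients uses $\bar s$ labels, and locating the interactions requires $\bar sL$ nats. The signal should therefore stay hidden while $(n-\bar s)\log(\tau/\sigma)<\bar sL$. This alone does not give a lower bound for $\theta^*$, because an unidentified signal can be much less harmful than Gaussian noise. Lemma S.7 closes the gap by bounding a Fisher information.

## 3 A Semi-Supervised Estimator Attaining the Lower Bound

### 3.1 Motivation and the key step

Split the labeled data into folds $0,1,\dots,K$ of size $\lfloor n/(K+1)\rfloor$. Let $n'$ be the total size of folds $1,\dots,K$, and let $\lambda=n'/(n'+N)$. Write $\mathbb P_k$ and $\mathbb P_u$ for averages over fold $k$ and over the unlabeled data. For a centered quadratic $h$, define

$$\xi_k(h)=\beta_h+\mathbb P_k\big[X\{Y-h(X)+\lambda g_h(X)\}\big]+(1-\lambda)\,\mathbb P_u\big[Xg_h(X)\big].\tag{2}$$

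The last term is absent if $N=0$. This is the modified score of Deng et al., adapted to isotropic covariates. Its mean is $E(XY)=\theta^*$ for every fixed $h$.

A sharp bound requires almost all labels to be used both to learn $h$ and to evaluate (2). Cross-fitting permits this. However, when the learner is inconsistent, dependence between folds could change the constant. The key step is to construct a learner that returns nearly the same function on different folds, even when that function is far from $f$.

Let $A$ denote fold 0 together with independent randomization. Let $D$ consist of $K-1$ of the other folds.

**Proposition 3.1.** Suppose that Assumption 2.1 holds. Fix $0<\eta<1$ and put $\tau=\tau((1+\eta)\alpha)$. For every sufficiently large fixed $K$, there is a learner $\hat h(D,A)$, taking values in the centered quadratics, with the following property uniformly over $\mathcal P$. There is a centered quadratic $h$, depending on $A$ and $P$ but not on $D$, such that $\|\hat h-h\|=o_p(\tau)$ and, with high probability,

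$$E\{Y-h(X)\}^2\le(1+\eta)\tau^2,\qquad E(Y-\beta_h^TX)^2\le(1+\eta)\Omega .\tag{3}$$

The expectations in (3) are over a new observation.

### 3.2 Construction of the estimator

Take $K$ large enough for Proposition 3.1 and for $n/n'\le1+\eta$. Compute $\hat h^{-k}$ with $D$ equal to all folds other than $0$ and $k$, using the same $A$ for every $k$. Set

$$\hat\xi=\frac1K\sum_{k=1}^K\xi_k(\hat h^{-k}),\qquad\hat\theta_j={\rm sign}(\hat\xi_j)\big(|\hat\xi_j|-t_n\big)_+,\tag{4}$$

where $t_n=(1+2\eta)\{2\ell\,V((1+\eta)\alpha)\}^{1/2}$. The procedure uses $s,\bar s,\sigma$ and $\Phi$, and its learner searches over exponentially many models.

### 3.3 Theoretical property of the estimator

**Theorem 3.2.** Under Assumption 2.1, for every fixed $1\le q<\infty$ and $0<\eta<1$, the estimator (4) satisfies

$$\sup_{P\in\mathcal P}P\Big[\|\hat\theta-\theta^*\|_q>(1+3\eta)s^{1/q}\{2\ell\,V((1+\eta)\alpha)\}^{1/2}\Big]\to0 .$$

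**Remark 3.3** (When the earlier bound is attainable). If $\bar s\log p=o(n)$, the minimax error over $\mathcal P$ is asymptotically $\sqrt2$ times (1). Next suppose that $\Phi/\sigma\to\infty$ and $N\ge n\Phi^2/\sigma^2$, so that (1) has the order of a correctly specified model. That order is attainable over $\mathcal P$ if and only if $\bar s\log p=O(n)$.

**Remark 3.4** (When unlabeled data are useless). Suppose that $2\alpha\ge(1+c)\log(1+\Phi^2/\sigma^2)$ for some $c>0$. The minimax error is then asymptotically $s^{1/q}(2\ell\Omega/n)^{1/2}$, whatever $N$ is. It is attained by (4) with the linear learner of Section S.4, which uses no unlabeled data.

For an example, take $p=n^2$, $s=\lfloor\sqrt n\rfloor$, $\sigma=1$, $\Phi^2=s$, $N\ge n^2$ and $\bar s=\lfloor\kappa n\rfloor$. The minimax squared error exceeds the square of (1) by the factor

$$n^{\min\{1/2,\ 6\kappa/(1-\kappa)\}+o(1)} .$$

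For $\kappa>1/13$, unlabeled data give no first-order gain.

## Supplementary Materials

By scaling, we take $\sigma=1$. We consider an arbitrary sequence of laws in $\mathcal P$, which makes the conclusions uniform, and we pass to subsequences when convenient.

By isotropy, $f$ is a centered quadratic. Its feature set $S^*$ has at most $\bar s$ elements. Expectations of nonnegative functions under $P_X$ and $\gamma$ agree up to a factor $1\pm\delta$. Also $\log p\le L\le2\log p$, and

$$\log\binom Mk\le k\log(M/\bar s)+\bar s\qquad(0\le k\le\bar s).\tag{S.1}$$

Besides the inequalities of McDiarmid, Fano and Vapnik–Chervonenkis, we use three standard facts.

- *Hypercontractivity.* Every quadratic satisfies $\|g\|_{L_t(\gamma)}\le t\|g\|$ for $t\ge2$.
- *Esseen's inequality.* $P(|W|\le t)\le Ct\int_{|u|\le1/t}|Ee^{iuW}|\,du$.
- *De Bruijn's identity.* For an independent standard Gaussian vector $G$, the derivative in $t$ of the differential entropy ${\rm Ent}(W+\sqrt tG)$ is half the trace of the Fisher information of $W+\sqrt tG$. This trace is nonincreasing in $t$.

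### S.1 Preliminary Lemmas

After a rotation, a centered quadratic under $\gamma$ has the form $g=\sum_j\{\lambda_j(G_j^2-1)+c_jG_j\}$ with independent standard normal $G_j$. Put $\|g\|_{\rm op}=\max_j|\lambda_j|$. Then

$$Ee^{iug}=\prod_j(1-2iu\lambda_j)^{-1/2}\exp\Big\{-iu\lambda_j-\frac{u^2c_j^2}{2(1-2iu\lambda_j)}\Big\}.\tag{S.2}$$

**Lemma S.1.** Let $g\neq0$ be a centered quadratic. The following hold under $\gamma$.

(a) If $\|g\|_{\rm op}\le1/4$, then $Ee^{ig}=\exp\{-\|g\|^2/2+O(\|g\|_{\rm op}\|g\|^2)\}$.

(b) For $0<a<1$ and $t>0$, $P(|g|\le t\|g\|)\le C_at^a$.

(c) If $u$ is a sum of squares of affine functions, then $E\log(1+u)\ge\frac12\log(1+Eu)$.

*Proof.* Part (a) is a Taylor expansion of (S.2).

For (b), we may take $\|g\|=1$ and $t$ small. Order the numbers $v_j=2\lambda_j^2+c_j^2$ decreasingly, and put $\rho^2=1-v_1$. By (S.2),

$$|Ee^{iug}|^{-4}\ge\prod_j(1+2v_ju^2)\ge1+2\rho^2u^4 .$$

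Esseen's inequality gives the bound $C\rho^{-1/2}t\log(e/t)$, which suffices if $\rho\ge t^{1-a}$.

Otherwise $v_1\ge3/4$. The first summand $g_1$, as a function of $G_1$, satisfies $(g_1')^2=4\lambda_1g_1+4\lambda_1^2+c_1^2\ge1/4$ wherever $|g_1|\le1/8$. Its density is therefore bounded on $[-1/8,1/8]$, and

$$P(|g|\le t)\le Ct+P(|g-g_1|>1/16).$$

Since $\|g-g_1\|=\rho<t^{1-a}$, hypercontractivity bounds the last term by $C_at$.

For (c), concavity reduces the claim to $u=t(a+bG)^2$ with $a^2+b^2=1$. For $z>0$,

$$Ee^{-z(a+bG)^2}=(1+2zb^2)^{-1/2}e^{-za^2/(1+2zb^2)}\le(1+2z)^{-1/2}=Ee^{-zG^2}.$$

Since $\log(1+y)=\int_0^\infty(1-e^{-zy})e^{-z}z^{-1}dz$, it follows that

$$E\log(1+u)\ge E\log(1+tG^2)\ge E\min(G^2,1)\,\log(1+t).$$

Finally, $E\min(G^2,1)=1-2\phi_1(1)>1/2$. ∎

**Lemma S.2.** Let $\mathcal U$ be a fixed family of $e^{o(n)}$ feature sets whose largest size is $o(n)$. Let $\hat h$ be the least squares fit over the union of their spans, from a sample of size of order $n$. Then

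$$1+\|f-\hat h\|^2\le(1+o_p(1))\min_{S\in\mathcal U}(1+\|f-f_S\|^2).$$

*Proof.* For $h$ in the span of $S$, the set $\{(y-h(x))^2>t\}$ is a union of two half-spaces in dimension $|S|+1$. By Sauer's lemma, all these sets together have growth function $e^{o(n)}$. Their empirical probabilities therefore converge uniformly.

Put $\rho^2=E\{Y-h(X)\}^2$, and note that $E\{Y-h(X)\}^4\le C\rho^4$. Integrating over $0\le t\le M\rho^2$ shows that the empirical risk is at least $\rho^2\{1-C/M-Mo_p(1)\}$, simultaneously for all $h$. At the best $f_S$, Chebyshev's inequality shows that it is at most $(1+o_p(1))\rho^2$. Let $M\to\infty$. ∎

**Lemma S.3.** Let $z=\sum_i\{X_iR_i-E(X_iR_i)\}$. Here $R_i=g_i(X_i)+c_i\epsilon_i$, the quadratics $g_i$ and numbers $c_i$ are fixed, and the pairs $(X_i,\epsilon_i)$ are independent copies of $(X,\epsilon)$. Suppose that $\sum_iER_i^2\le v$ and $\max_iER_i^2\le Cv/n$. Then, for fixed $\zeta>0$ and any fixed set $T$ with $|T|\le s$,

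$$\sum_{j\in T}|z_j|^q+\sum_{j=1}^p\big\{|z_j|-(1+\zeta)\sqrt{2v\ell}\big\}_+^q=O_p(sv^{q/2}).$$

*Proof.* Take $v=1$. The $L_t$ norm of $X_{ij}R_i$ is at most $Ct^{3/2}(ER_i^2)^{1/2}$. Hence discarding the values of $X_{ij}R_i$ that exceed $b=n^{-1/8}$ in absolute value, and recentering, changes $z$ by a vector with expected $\ell_1$ norm at most $Cpn^{1/8}e^{-cn^{1/4}}$. This tends to zero by (A1). The resulting vector $z'$ satisfies

$$Ee^{\mu z_j'}\le\exp(\mu^2v_je^{2|\mu|b}/2),\qquad v_j=\sum_iEX_{ij}^2R_i^2\le C .$$

In particular $E|z_j'|^q\le C$, which handles the first sum.

The function $F(x)=\sum_iE(R_i^2\mid X_i=x)$ has $\|F\|\le C$, and $v_j\le(1+\delta)\{E_\gamma F+\langle x_j^2-1,F\rangle\}$. By Bessel's inequality, $v_j\le1+\zeta/2$ for all but $O(1)$ indices. The exceptional indices contribute $O_p(1)$.

For the others, take $\mu=\sqrt{2\ell}$, so that $\mu b\to0$, and use $x_+^q\le Ce^{\mu x}$. This gives $E\{|z_j'|-(1+\zeta)\mu\}_+^q\le Ce^{-\ell}=Cs/p$. ∎

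### S.2 Partial Recovery of the Conditional Mean

In this section, $D$ is a labeled sample of size $m\asymp n$. The restrictions involving $\theta^*$ and $\Phi$ are not used.

Fix $\zeta>0$ with $\bar s\le(1-3\zeta)m$. Let $e_D(g)$ count the observations with $|Y_i-g(X_i)|>1/\zeta$. For $|S|=\bar s$, let $e_D(S)$ be the minimum of $e_D$ over the span of $S$. An *interpolant* is a function in such a span that equals $Y_i\pm1/\zeta$ at $\bar s$ of the sample points.

**Lemma S.4.** With high probability, the following hold.

(a) $\min_Se_D(S)\le\zeta m$.

(b) Every value $e_D(S)\le2\zeta m$ is attained by an interpolant in the span of $S$.

(c) Every interpolant with $e_D(g)\le2\zeta m$ satisfies

$$\|g-f\|\le B:=C_\zeta\exp\Big[\frac{\bar sL}{(1-\zeta)\{(1-2\zeta)m-\bar s\}}\Big].$$

*Proof.* Part (a) follows from $P(|\epsilon|>1/\zeta)\le\zeta^2$.

Almost surely, every matrix formed by evaluating $\bar s$ features at $\bar s$ sample points is invertible. The functions in the span of $S$ that fit the same observations as a minimizer therefore form a bounded polytope. Its vertices are interpolants, which gives (b).

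There are at most $e^{\bar sL+\bar s}3^m$ interpolants. Each is independent of the $m-\bar s$ observations not used to define it. If $\|g-f\|>B$, Lemma S.1(b) shows that each of those observations is fitted with probability at most $C_\zeta'B^{-(1-\zeta)}$. The probability that (c) fails is thus at most

$$e^{\bar sL+\bar s}6^m\{C_\zeta'B^{-(1-\zeta)}\}^{(1-2\zeta)m-\bar s}.$$

This tends to zero if $C_\zeta$ is large. ∎

For the rest of this section, assume that $\bar sL\asymp n$, and put $\Delta=nL^{-1/4}$.

A *stable rule* is a probability distribution $\mu_D$ on sets of at most $\bar s$ features such that $\mu_D\le e^C\mu_{D'}$ whenever $D$ and $D'$ differ in one observation. We describe rules as randomized procedures. To *guess* an object is to draw it uniformly from a finite set, which may depend on earlier draws but not otherwise on $D$. The *cost* of a guess is the logarithm of the size of that set. If a wrong guess leaves a step undefined, the rule returns the empty set.

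Guesses do not affect stability, and a bounded number of stable steps form a stable rule. For any $2^{\bar s}$ fixed events $\mathcal E$ of positive mass, McDiarmid's inequality gives

$$\max_{\mathcal E}|\log\mu_D(\mathcal E)-E\log\mu_D(\mathcal E)|=O_p(\sqrt{m\bar s})=o_p(\Delta).\tag{S.3}$$

Say that a fixed set, or a fixed family of sets, is *reached* if its mass is at least $e^{-O(\Delta)}$ with high probability. By (S.3) and the pigeonhole principle, every reached family of subsets of $S^*$ has a reached member.

**Lemma S.5.** Fix $B\ge1$ and $\zeta>0$. There are a constant $c_*>0$ and a stable rule with the following property. Let the responses be $R=r(X)+e(X)+\epsilon$, where $\|e\|\to0$ and $r$ is a centered quadratic with $k\le\bar s$ features. If $\|r\|\le B$ and

$$\tfrac12\log(1+\|r\|^2)\ge kL/m+\zeta,\tag{S.4}$$

then the family $\{S:\|r_S\|\ge c_*\}$ is reached.

*Proof.* **Step 1: a sufficient goal.** It suffices to produce, with mass $e^{-O(\Delta)}$, a function $F$ with $\|F\|\le C$ and $\langle r,F\rangle\ge c$.

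Indeed, the features on which $F$ has a coefficient of size at least $c/(2B\sqrt{\bar s})$ form a set $S'$ of size $O(\bar s)$. The remaining features contribute at most $c/2$ to $\langle r,F\rangle$, so $\|r_{S'}\|\ge c/(2C)$. We then guess, at cost $O(\bar s)$, which members of $S'$ are features of $r$.

**Step 2: hubs.** Put $\omega=L^{1/4}$. Call a variable a *hub* if it occurs in more than $\sqrt{\bar s}/\omega$ features of $r$, or if the squared coefficients of those features sum to more than $1/(\omega\sqrt{\bar s})$. The set $H$ of hubs has size at most $4B^2\omega\sqrt{\bar s}$. By (A1), guessing it costs $O(\Delta)$.

The quadratics in $x_H$ form a space of dimension $O(nL^{-1/2})$. Any such quadratic of bounded norm can therefore be guessed within $1/\omega$ at cost $O(\Delta)$.

Write $r=r_0+r_1+r_2$, where $r_j$ collects the $k_j$ features of degree $j$ in the variables outside $H$. Bounding the absolute row sums of the matrix of $r_2$ by Cauchy–Schwarz gives $\|r_2\|_{\rm op}\le1/\omega$. If $\|r_0\|^2\ge\zeta$, a guess of $r_0$ serves as $F$. The rule guesses whether this is the case, so we now assume that $\|r_0\|^2<\zeta$.

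**Step 3: two decoding problems.** Put

$$w=1+\|r_2\|^2,\qquad u(x_H)=E_\gamma(r_1^2\mid x_H),\qquad v=w+u .$$

Consider the following two choices of a signal $g^*$, a noise variance $v_0$ and a complexity $d$:

$$(g^*,v_0,d)=\big(r_1+r_2,\ 1,\ (k_1/2+k_2)L\big)\qquad\text{or}\qquad\big(r_1,\ w,\ k_1L/2\big).$$

In both, ${\rm Var}_\gamma(g^*\mid x_H)=v-v_0$. Let $I=\frac12E_\gamma\log(v/v_0)$. Since $u$ is a sum of squares of affine functions, Lemma S.1(c) shows that the two values of $I$ sum to

$$\tfrac12\log w+E_\gamma\log(1+u/w)\ge\tfrac12\log(1+\|r\|^2-\|r_0\|^2)\ge kL/m+\zeta/2 .$$

The two values of $d$ sum to at most $kL$. Hence one choice satisfies

$$I\ge d/m+\zeta/4.\tag{S.5}$$

**Step 4: the decoder.** Guess this choice and the numbers $k_1,k_2$. Guess $\tilde r_0$, $\tilde v$ and $\tilde v_0\ge1$ within $1/\omega$ of $r_0$, $v$ and $v_0$.

Consider all $g=g_1+g_2$ in which $g_j$ has at most $k_j$ features, each of degree $j$ outside $H$, with $g_2=0$ under the second choice. Keep those satisfying

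$$\|g\|\le B,\qquad\|g_2\|_{\rm op}\le1/\omega,\qquad\|{\rm Var}_\gamma(g\mid x_H)-\tilde v+\tilde v_0\|\le2/\omega .$$

This set contains $g^*$. There are at most $(|H|+1)p$ features of degree one outside $H$, and $\log\{(|H|+1)p/\bar s\}\le L/2+O(\log L)$. By (S.1), the set contains a $1/\omega$-net $\mathcal G$ with $\log|\mathcal G|\le d+O(\Delta)$.

Define $\iota(y,z;v_0,v)=\log\{\phi_{v_0}(y-z)/\phi_v(y)\}$. For a large constant $M$, let $\iota_i(g)$ be the value

$$\iota\big(R_i-\tilde r_0(X_i),\,g(X_i);\,\tilde v_0,\,\max\{\tilde v(X_i),1\}\big)$$

clipped to $[-M,M]$. Draw $g\in\mathcal G$ with probability proportional to $\exp\sum_i\iota_i(g)$. This step is stable.

**Step 5: analysis of the decoder.** Let $\Gamma_g={\rm Cov}_\gamma(r,g\mid x_H)$, which is a quadratic in $x_H$ of bounded norm. We claim that there is $c_1>0$ such that

$$Ee^{\iota_1(g)}\le1+2e^{-M}\quad\text{whenever }g\in\mathcal G\text{ and }\max\{\|\Gamma_g\|,\|e\|,1/n\}\le c_1.\tag{S.6}$$

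Otherwise there is a sequence of violations along which all three quantities tend to zero. Put $y=r_1+r_2+\epsilon$ and $z=g$. Apply Lemma S.1(a), conditionally on $x_H$, to linear combinations of $r_1+r_2$ and $g$. Along a subsequence, $(y,z,v,v_0)$ then converges weakly under $\gamma$. In the limit, given $v$, the variable $z$ is $N(0,v-v_0)$ and independent of $y$. Integrating over $z$ gives $Ee^{\iota}=1$ in the limit.

The clipped function is bounded and continuous, so $e$, $\delta$ and the errors in the guesses have no effect on the limit. Thus $\limsup Ee^{\iota_1(g)}\le1+e^{-M}$, a contradiction. This proves (S.6).

Next, $\iota(y,g^*;v_0,v)$ has mean $I$ under $\gamma$, because $E(y-g^*)^2=v_0$ and $E(y^2\mid x_H)=v$. Its second moment is bounded. The net point closest to $g^*$ therefore has weight at least $\exp\{m(I-C/M)-o_p(m)\}$.

By (S.6) and Markov's inequality, the points with $\|\Gamma_g\|\le c_1$ have total weight at most $\exp\{d+2me^{-M}+o(m)\}$ with high probability. Fix $M$ so that $C/M+2e^{-M}\le\zeta/8$. By (S.5), the mass assigned to these points tends to zero in probability.

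For any other draw $g$, guess $\tilde\Gamma$ within $1/\omega$ of $\Gamma_g$ and set $F=\tilde\Gamma g$. Then $\|F\|\le C$ by hypercontractivity. Since $E_\gamma(g\mid x_H)=0$, we also have $\langle r,F\rangle=\langle\tilde\Gamma,\Gamma_g\rangle\ge c_1^2/2$ for large $n$. ∎

**Lemma S.6.** Fix $\zeta>0$, and let $A_1$ be an independent labeled sample of size of order $n$. There is a stable rule, depending on $A_1$, with the following property. With high probability over $A_1$, it reaches a set $S_\circ\subseteq S^*$ that does not depend on $D$ and satisfies

$$\tfrac12\log(1+\|f-f_{S_\circ}\|^2)\le|S^*\setminus S_\circ|\,L/m+\zeta.\tag{S.7}$$

*Proof.* Use Lemma S.4 with tolerance $1/4$, so that $B=O(1)$. Draw a set $S$ of size $\bar s$ with probability proportional to $\exp\{-Ce_D(S)\}$. For large $C$, almost all the mass lies on sets with $e_D(S)\le m/2$, and these satisfy $\|f-f_S\|\le B$. Guess the subset $S\cap S^*$. By (S.3), some fixed $S_1\subseteq S^*$ with $\|f-f_{S_1}\|\le B$ is reached.

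Split $A_1$ into $\lceil B^2/c_*^2\rceil+1$ equal parts. In round $t$, the rule performs three operations.

1. It fits least squares on its current set, using part $t$.
2. It applies the rule of Lemma S.5 to the residuals on $D$.
3. It guesses a subset, of size at most $\bar s$, of the union of the current set and the output.

Suppose that $S_t\subseteq S^*$ is reached and depends only on the earlier parts. By Lemma S.2 and Pythagoras' theorem, the fit on $S_t$ is within $o_p(1)$ of $f_{S_t}$. If (S.7) fails for $S_t$, then (S.4) holds for $r=f-f_{S_t}$. Conditionally on the first $t$ parts, Lemma S.5 and (S.3) then give a reached set $S_{t+1}\subseteq S^*$ with

$$\|f-f_{S_{t+1}}\|^2\le\|f-f_{S_t}\|^2-c_*^2 .$$

This can happen at most $B^2/c_*^2$ times. The rule guesses the number of rounds to run. ∎

### S.3 Proof of Theorem 2.2

Here $\tau=\tau((1-\eta)\alpha)$, $V=V((1-\eta)\alpha)$, and $\epsilon$ is standard normal. Write $X=(X_1,X_2,U,Z)$, where $U$ consists of two blocks of $\lfloor p/3\rfloor$ coordinates.

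For a random function $g$ and independent standard Gaussian $U_1,\dots,U_n$, put $W_i=g(U_i)+\epsilon_i$. Let $\mathsf p(\cdot\mid\mathbf U)$ be the density of $W\in\mathbb R^n$ given $\mathbf U=(U_i)$, with $g$ integrated out. Define

$$J=E\|\nabla\log\mathsf p(W\mid\mathbf U)\|_2^2 .$$

**Lemma S.7.** There is a prior on linear combinations $g$ of at most $\bar s-s-1$ products of distinct coordinates of $U$ such that $J\le(1+o(1))n/\tau^2$. Uniformly on its support, $(1-o(1))\tau^2\le1+\|g\|^2\le\tau^2$.

*Proof.* If $\tau\to1$, take $g=0$. Otherwise we may assume that $\tau$ has a limit in $(1,\infty]$. Then $\bar s\ge cn/L$, and so $s=o(\bar s)$.

The products will form a uniformly random matching $\mathcal M$ of size $k$ between the two blocks. The number of such matchings is

$$\binom{\lfloor p/3\rfloor}k^2k!\ge e^{kL-Ck}.\tag{S.8}$$

**Case 1: the limit is finite.** Take $k=\lceil(1+\eta)n\log\tau/L\rceil$, and let all coefficients equal $\{(\tau^2-1)/k\}^{1/2}$. Since $k=o(n)$ and $\log\tau\le(1-\eta)\alpha$, we have $k\le\bar s-s-1$ for large $n$. Also $\log(p^2/k)\sim L$.

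Fix $b>0$ small enough that

$$c_b:=\tfrac12\log\{(\tau^2-b)/(1-b)\}\le(1+\eta)\log\tau .$$

Consider responses $W^-_i$ with noise variance $1-b$, and let $I_j$ be the mutual information between $g$ and $j$ pairs $(U_i,W_i^-)$. Fix a small $\zeta>0$. After rescaling, apply Lemma S.6 with sparsity $k$, tolerance $\zeta^2$, sample size $m=\lceil(1+\zeta)kL/c_b\rceil\ge n$, and $|A_1|=\lceil\zeta m\rceil$.

Let $y=|\mathcal M\setminus S_\circ|/k$. By concavity, the left side of (S.7) is at least $yc_b$. Its right side is at most $yc_b/(1+\zeta)+\zeta^2+o(1)$. Hence $y\le C\zeta$.

List all sets of mass at least $e^{-\sqrt{n\Delta}}$, together with their extensions by at most $C\zeta k$ features. This list has at most $e^{C\zeta kL+o(n)}$ members, and it contains $\mathcal M$ with high probability. Fano's inequality and (S.8) give $I_{m+|A_1|}\ge(1-C\zeta)kL$.

The observations are conditionally i.i.d., so $I_j$ is concave in $j$. Therefore $I_n\ge(1-C\zeta)nc_b$. Since $\zeta$ is arbitrary,

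$${\rm Ent}(W^-\mid\mathbf U)\ge\tfrac n2\log\{2\pi e(\tau^2-b)\}-o(n).$$

On the other hand, ${\rm Ent}(W\mid\mathbf U)\le\frac n2\log(2\pi e\tau^2)$. De Bruijn's identity yields $bJ\le n\log\{\tau^2/(\tau^2-b)\}+o(n)$. Let $b\to0$.

**Case 2: $\tau\to\infty$.** Now $\alpha\to\infty$. Take $k=\bar s-s-1$, and draw the coefficients independently and uniformly from $[(1-1/\alpha)a,a]$, where $ka^2=\tau^2-1$. We have

$$kL\asymp n\alpha,\qquad(n-k)\log\tau\le(1-\eta+o(1))kL.\tag{S.9}$$

Let $g'$, with matching $\mathcal M'$, be a posterior draw given the first $m=n-1$ observations. We first show that, for every fixed $x>0$,

$$P(|\mathcal M\cap\mathcal M'|\ge xk)=o(\tau^{-9}).\tag{S.10}$$

Fix a small $\zeta>0$. By a high moment bound, the first $m$ responses lie in the ball of radius $\sqrt m\,\tau e^{\zeta\alpha}$, except with probability $o(e^{-9\alpha})$. That ball has volume at most $(C\tau e^{\zeta\alpha})^m$. Hence their conditional density, at the observed point, is at least $(\tau e^{2\zeta\alpha})^{-m}$, except with probability $o(e^{-9\alpha})=o(\tau^{-9})$.

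Use this bound for the denominator of the posterior. For the numerator, put $\varrho=\max\{1,\|g-g'\|\}\le2e^\alpha$. For fixed $g$ and $g'$, Lemma S.1(b) gives $E\phi_1(W_1-g'(U_1))\le C_\zeta\varrho^{-(1-\zeta)}$. It therefore remains to bound

$$e^{C'\zeta kL}\,E_{\rm prior}\big[(\tau/\varrho)^m;\ |\mathcal M\cap\mathcal M'|\ge xk\big],\tag{S.11}$$

where $g$ and $g'$ are now independent prior draws and $C'$ does not depend on $\zeta$.

By (S.1) and (S.8), an overlap of at least $j$ has prior probability at most $e^{-jL+O(n)}$. If the overlap is at most $(1-\zeta)k$, then $\varrho\ge c\sqrt\zeta\tau$. These pairs contribute at most $e^{-xkL+O(n)}$ to the expectation.

For larger overlaps, put $j=\lceil(1-\zeta)k\rceil$. Given $g$ and $\mathcal M'$, a volume bound for $j$ shared coefficients shows that $\|g-g'\|\le t$ has probability at most $(C\alpha t/\tau)^j$. Summing over dyadic $t\in[1,4\tau]$ and using (S.9), these pairs contribute at most

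$$\exp\{-jL+(n-j)\log\tau+O(n\log\alpha)\}\le\exp\{-(\eta-C'\zeta-o(1))kL\}.$$

For small $\zeta$, (S.11) is thus at most $e^{-ckL}$. This proves (S.10).

Let $\psi$ be the density of $W_n/\tau$ given $\mathbf U$ and $W_1,\dots,W_{n-1}$. By symmetry,

$$J=n\tau^{-2}E\int\psi'^2/\psi .$$

The pair $(g,g')$ has the law of two independent posterior draws, and it is independent of $U_n$. The Fourier transform of $\psi$ therefore satisfies

$$E\hat\psi(u)=e^{-u^2/(2\tau^2)}Ee^{iug(U_n)/\tau},\qquad E|\hat\psi(u)|^2=e^{-u^2/\tau^2}Ee^{iu(g-g')(U_n)/\tau}.$$

By Lemma S.1(a) and (S.10), these tend to $e^{-u^2/2}$ and $e^{-u^2}$.

When the overlap is at most $k/2$, the eigenvalues of $(g-g')/\tau$ are $O(k^{-1/2})$ and their squares sum to at least $c$. By (S.2), its characteristic function is then bounded by $(1+Cu^2/k)^{-ck}\le C(1+u^2)^{-5}$. Dominated convergence, with (S.10) for the remaining overlaps, gives

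$$E\int(1+u^2)^4|\hat\psi(u)-e^{-u^2/2}|^2du\to0 .$$

Consequently $E\|\psi^{(j)}-\phi_1^{(j)}\|_\infty^2\to0$ for $j=0,1,2,3$.

Put $M_w=\sup_{|z-w|\le1}|\psi''(z)|$. Since $\psi\ge0$, Taylor's formula gives $|\psi'(w)|\le\psi(w)/t+tM_w/2$ for $0<t\le1$. Optimizing over $t$ yields a local form of Glaeser's inequality,

$$\psi'(w)^2/\psi(w)\le3\{\psi(w)+M_w\}.\tag{S.12}$$

This supplies uniform integrability, so $E\int_{-R}^R\psi'^2/\psi\to\int_{-R}^Rw^2\phi_1(w)\,dw\le1$ for each fixed $R$.

For the tails, Taylor's formula and the equivalence of norms on polynomials of degree two give

$$|\psi''(z)|\le C\Big(t^{-3}\int_{z-t}^{z+t}\psi+t\|\psi'''\|_\infty\Big).$$

Take $t=w^{-2}$ with $|w|\ge4$. Since $E(W_n/\tau)^8\le C$,

$$EM_w\le Cw^6P(|W_n/\tau-w|\le2)+Cw^{-2}\le Cw^{-2}.$$

By (S.12), the region $|w|>R$ contributes at most $C/R$. Let $R\to\infty$. ∎

*Proof of Theorem 2.2.* **The prior.** Draw $g$ as in Lemma S.7. Form $s$ disjoint blocks of $m_0=\lfloor\dim(Z)/s\rfloor$ coordinates of $Z$, so that $\log m_0\sim\ell\to\infty$. Choose one coordinate uniformly from each block. Let $v$ equal $s^{-1/2}$ at the chosen coordinates and zero elsewhere.

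Let $T=X_1X_2$, let $\Phi_0^2=\Omega-\tau^2$, and let $\chi$ denote clipping to $[-M,M]$ for a fixed $M$. Set

$$\frac{dP_v}{d\gamma}=1+\rho\,\chi(T)\chi(v^TZ),\qquad f=\beta v^TZ+\Phi_0T+g(U),$$

where $\beta=\mu\tau^2/n$, $\rho=\mu\Phi_0/(n+N)$ and $\mu^2=2(1-\eta)s\ell/V$. Then

$$n\beta^2/\tau^2+(n+N)\rho^2=2(1-\eta)s\ell,\qquad\beta+\rho\Phi_0=\mu V.\tag{S.13}$$

We check that these laws lie in $\mathcal P$. By (A3), $\rho=o(\delta)$. Under $\gamma$, the function $\chi(T)$ is orthogonal to $1$, $X_1$ and $X_2$, and $\chi(v^TZ)$ has mean zero. Hence $P_v$ is centered and isotropic, and its marginals on $(X_1,X_2,U)$ and on $(U,Z)$ are standard Gaussian. The function $f$ has mean zero and at most $\bar s$ terms. Its misspecification is at most $\Phi_0^2+\|g\|^2\le\Phi^2$. Finally,

$$\theta^*=(\beta+c_M\rho\Phi_0)v,\qquad c_M=E\{T\chi(T)\}\,E\{G\chi(G)\},$$

where $G$ is standard normal and $c_M\uparrow1$ as $M\to\infty$. The nonzero entries of $\theta^*$ thus have a common value $\theta_0\ge c_M\{2(1-\eta)\ell V\}^{1/2}$.

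**One block cannot be decoded.** Reveal the choices in all blocks but one, and let $j$ be the remaining choice. Let $v'$ be $v$ with entry $j$ set to zero, and put $b=\beta/\sqrt s$. Subtracting the known terms from the responses leaves $\tilde W=W+bG$. Here $G=(Z_{ij})_{i\le n}$ is a standard Gaussian vector independent of $(\mathbf U,W)$.

Let $\mathsf p_b$ be the convolution of $\mathsf p$ with $N(0,b^2I_n)$. Consider the reference law under which the covariates follow $P_{v'}$ and $\tilde W$ has conditional density $\mathsf p_b(\cdot\mid\mathbf U)$. It does not depend on $j$. The log-likelihood ratio of the true hypothesis to this reference is $\Lambda_1+\Lambda_2$, where

$$\Lambda_1=\sum_{i\le n+N}\log\frac{dP_v}{dP_{v'}}(\text{observation }i),\qquad\Lambda_2=\log\frac{\mathsf p(W\mid\mathbf U)}{\mathsf p_b(\tilde W\mid\mathbf U)} .$$

The quantity $|dP_v/dP_{v'}-1|$ is uniformly $o(1)$, and it is at most $(1+o(1))\rho|TZ_j|/\sqrt s$. Each summand of $\Lambda_1$ therefore has mean at most $(1+o(1))\rho^2/(2s)$ and variance $O(\rho^2/s)$. Thus

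$$\Lambda_1\le(n+N)\rho^2/(2s)+o_p(\ell).$$

By de Bruijn's identity and Lemma S.7, $E\Lambda_2\le b^2J/2\le nb^2/(2\tau^2)+o(\ell)$. To obtain a bound in probability, compare $\Lambda_2$ with

$$\Lambda_0=\sum_{i\le n}\log\frac{\phi_{\tau^2}(W_i)}{\phi_{\tau^2+b^2}(\tilde W_i)}=\frac n2\log\Big(1+\frac{b^2}{\tau^2}\Big)+\frac{b^2(\|G\|_2^2-\|W\|_2^2/\tau^2)+2bW^TG}{2(\tau^2+b^2)} .$$

Given $g$, the variables $W_i/\tau$ are i.i.d. with variance $1+o(1)$ and bounded fourth moment. Also $nb^2/\tau^2\le2\ell=o(n)$. It follows that $E|\Lambda_0-nb^2/(2\tau^2)|=o(\ell)$.

A change of measure gives $Ee^{\Lambda_0-\Lambda_2}=1$, and hence $E(\Lambda_0-\Lambda_2)_+\le1$. Therefore

$$E(\Lambda_2-\Lambda_0)_+\le1+E\Lambda_2-E\Lambda_0\le o(\ell).$$

By (S.13), we conclude that $\Lambda_1+\Lambda_2\le(1-\eta)\ell+o_p(\ell)$. Any estimate of $j$ is thus correct with probability at most

$$P\{\Lambda_1+\Lambda_2>(1-\eta/2)\ell\}+e^{(1-\eta/2)\ell}/m_0=o(1).$$

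**The estimation error.** The last bound holds for every block. The posterior inclusion probabilities $\pi_j$ therefore satisfy $E\sum_j\pi_j^2=o(s)$.

Fix $\zeta>0$ and let $\hat T=\{j:|\hat\theta_j|>\zeta\theta_0\}$. If $|\hat T|>(1+\zeta^{-q})s$, the $\ell_q$ error exceeds $s^{1/q}\theta_0$. On the complementary event, Cauchy–Schwarz shows that the expected number of true coordinates in $\hat T$ is $o(s)$. Hence, with high probability under the prior, the error is at least $(1-2\zeta)s^{1/q}\theta_0$.

Since $\sqrt{1-\eta}>1-\eta$, taking $M$ large and $\zeta$ small completes the proof. ∎

### S.4 Proof of Proposition 3.1

Here $\tau=\tau((1+\eta)\alpha)$ and $m=|D|\sim n(K-1)/(K+1)$.

**The linear learner, for $\tau^2=\Omega$.** Take $h=\theta^{*T}x$. Let $\hat h$ be the least squares fit over all sets of $s$ linear features. By isotropy,

$$E(Y-\hat h)^2=E(Y-h)^2+\|\hat h-h\|^2 .$$

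Lemma S.2 then gives $\|\hat h-h\|^2=o_p(\Omega)$, and (3) is immediate.

**The case $\alpha\to\infty$.** If $\tau^2=\Omega$, use the linear learner. Otherwise $\tau=e^{(1+\eta)\alpha}$. Take $h=f$, and let $\hat h$ be an interpolant minimizing $e_D$. For large $K$ and small $\zeta$, Lemma S.4 gives $\|\hat h-f\|\le Ce^{(1+\eta/2)\alpha}=o(\tau)$ with high probability. The bounds (3) hold because $E(Y-f)^2=1$ and $\|f-\beta_f^Tx\|\le\|f-\theta^{*T}x\|$.

**The case $\alpha\to\alpha_0\in(0,\infty)$.** Choose $K$ and $\zeta$ so that $\bar sL/m+\zeta\le(1+\eta)\alpha$ for large $n$. Split fold 0 into halves $A_1$ and $A_2$. Let $\mu_D$ be the equal mixture of the rule of Lemma S.6 and the uniform distribution on sets of at most $s$ linear features. Define

$$S_\theta=\{x_j\in S^*:\theta_j^*\ne0\},\qquad\Delta'=\{n(\Delta+s\log p)\}^{1/2}=o(n),$$

$$F_D(S)=-\log\mu_D\{S':S'\supseteq S\},\qquad\bar F(S)=E\{F_D(S)\mid A_1\}.$$

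By stability, $F_D(S)$ and $\bar F(S)$ are both finite or both infinite. By (S.3), with high probability the finite values differ by at most $\Delta'/2$ for all $S\subseteq S^*$. Moreover, $\bar F(S_\circ)\le\Delta'$ and $\bar F(S_\theta)\le\Delta'$ with high probability. We work on these events.

For an integer $t\ge1$, define two families.

- $\mathcal U_t$ consists of the unions of $t$ feature sets with $F_D\le t\Delta'$. It can be computed from the data.
- $\mathcal K_t$ consists of the unions of $t$ subsets of $S^*$ with $\bar F\le t\Delta'$. It does not depend on $D$.

Both increase with $t$. Since $F_D$ is increasing under inclusion,

$$\mathcal K_t\subseteq\mathcal U_{2t},\qquad\{S\cap S^*:S\in\mathcal U_{2t}\}\subseteq\mathcal K_{3t}.\tag{S.14}$$

Also $\sum_Se^{-F_D(S)}\le2^{\bar s}$, so that $|\mathcal U_t|\le(2^{\bar s}e^{t\Delta'})^t$.

Let $j_n\to\infty$ so slowly that $25^{j_n}\Delta'=o(n)$. As part of $A$, draw $t$ uniformly from $\{1,5,\dots,5^{j_n-1}\}$. The learner $\hat h$ is the least squares fit on $A_2$ over the spans of the members of $\mathcal U_{2t}$. Let $\hat S$ be the selected member.

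Put $w_t=\min_{S\in\mathcal K_t}\|f-f_S\|^2$. Let $S\in\mathcal K_{2t}$ be the union of a minimizer and $S_\theta$, and set $h=f_S$. This function does not depend on $D$.

By (S.7), $w_1=O(1)$. Lemma S.2 and (S.14) give $\|f-\hat h\|^2\le w_t+o_p(1)$, and by construction $\|f-h\|^2\le w_t$. Both functions lie in the span of $\bar S=\hat S\cup S$, and $\bar S\cap S^*\in\mathcal K_{5t}$. Pythagoras' theorem gives

$$\max\{\|\hat h-f_{\bar S}\|^2,\ \|h-f_{\bar S}\|^2\}\le w_t-w_{5t}+o_p(1).$$

The average of $w_t-w_{5t}$ over $t$ is at most $w_1/j_n$. Hence $\|\hat h-h\|=o_p(1)$.

Since $S\supseteq S_\theta$,

$$\|f-h\|^2\le\|f-\beta_h^Tx\|^2\le\|f-\theta^{*T}x\|^2\le\Phi^2/(1-\delta).$$

Since $S_\circ\in\mathcal K_t$, (S.7) also gives $1+\|f-h\|^2\le e^{2(1+\eta)\alpha}$. Thus (3) holds, with the leading factors $1+\eta$ improved to $1+o(1)$.

**The case $\alpha\to0$.** Enlarge $\bar s$ so that $\alpha$ tends to a constant $\alpha_0>0$ with $e^{2(1+\eta)\alpha_0}<1+\eta$. Then apply the preceding case. ∎

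### S.5 Proof of Theorem 3.2

Let $V=V((1+\eta)\alpha)$, and take $h$ from Proposition 3.1. It is the same function for every fold. Write

$$\hat\xi-\theta^*=z^{(0)}+\frac1K\sum_{k=1}^Kz^{(k)},\qquad z^{(0)}=\frac1K\sum_{k=1}^K\xi_k(h)-\theta^*,\qquad z^{(k)}=\xi_k(\hat h^{-k})-\xi_k(h).$$

Given $A$, the vector $z^{(0)}$ has the form in Lemma S.3. The multipliers are $R_i=(Y-h+\lambda g_h)/n'$ for labeled observations and $R_i=g_h/(n'+N)$ for unlabeled ones. Expanding the squares and using (3), with high probability

$$\sum_iER_i^2=\frac{(1-\lambda)E(Y-h)^2+\lambda E(Y-\beta_h^TX)^2}{n'}\le(1+\eta)^2V .$$

The condition on the largest term also holds. The labeled terms are all equal, and for the unlabeled terms we have $Eg_h^2\le C\Omega$ and $V\ge\Omega/(n+N)$.

Given $A$ and the folds used to train $\hat h^{-k}$, the vector $z^{(k)}$ is also a centered sum of this form. Its multipliers satisfy

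$$\sum_iER_i^2+n\max_iER_i^2\le C\|\hat h^{-k}-h\|^2/n=o_p(V).$$

So Lemma S.3 applies to it with $v=\zeta^2V$, with high probability.

Choose $\zeta>0$ with $(1+\zeta)(1+\eta+\zeta)\le1+2\eta$. By the triangle inequality, $z=\hat\xi-\theta^*$ satisfies

$$\sum_{j:\theta^*_j\ne0}|z_j|^q+\sum_{j=1}^p(|z_j|-t_n)_+^q=O_p(sV^{q/2}).$$

Soft thresholding has error at most $t_n+|z_j|$ on the support of $\theta^*$, and error $(|z_j|-t_n)_+$ elsewhere. Therefore

$$\|\hat\theta-\theta^*\|_q\le s^{1/q}\{t_n+O_p(\sqrt V)\}.$$

The theorem follows because $\ell\to\infty$. ∎

### S.6 Discussion

The lower bound carries over to every class containing $\mathcal P$. The upper bound is local: it uses isotropy and closeness to the Gaussian law, and we do not claim it for general sub-Gaussian covariates. When $\alpha\to\infty$ and $\tau^2<\Omega$, our bounds can differ by a factor $e^{o(\alpha)}$. We leave open whether the same error can be attained in polynomial time, or without knowledge of $s,\bar s,\sigma$ and $\Phi$.
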